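# Minimax Optimal Conditional Distribution Learning via Conditional Föllmer Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Ding, Jiao, Li and Yang (2024) proved that the conditional Föllmer flow, trained with a ReLU network and discretized by Euler's method, is consistent in integrated squared Wasserstein-2 distance. Their bound is of order $(\log n)^{-1/2}$, and they left the optimal rate open. We determine it under their assumptions: bounded supports, and a velocity field whose Lipschitz constant in the condition grows at most like $(1-t)^{-\beta}$. The minimax rate is $n^{-1/(d_y+2)}+n^{-2/\{d_x+(2\beta-1)_+d_y\}}$, up to logarithms in two boundary cases and up to constants otherwise. A conditional Föllmer flow attains this rate up to a logarithmic factor once its condition is rounded to a time-dependent grid and its velocity is clipped. The procedure does not use $\beta$, adapts to intrinsic dimensions, and is nearly optimal for every finite Wasserstein order at once. The conditional laws need not have densities.

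*Keywords:* adaptive estimation, conditional distribution learning, end-to-end error bound, minimax rate, ODE flow.

## 1 Introduction

Prompt-based generation, image restoration and probabilistic prediction share one statistical task. From independent copies of a pair $(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, one must learn to sample from the law $\mu_y$ of $X$ given $Y=y$. Many current methods do so by solving an ordinary differential equation (ODE) whose velocity field is a trained network. We ask whether such samplers can use their data optimally.

Optimal rates are known for several classical formulations. Li et al. (2022) treat total variation loss. Park et al. (2026) treat the Wasserstein distance $\mathcal W_p$ when $y\mapsto\mu_y$ is Hölder continuous in $\mathcal W_p$. Their estimators are based on partitions, and for $p>1$ they require densities bounded above and away from zero. Among stochastic samplers, diffusion models are nearly optimal in total variation and $\mathcal W_1$ for smooth densities, both without conditioning (Oko et al., 2023) and with it (Tang et al., 2024).

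ODE samplers are harder to analyze, because Grönwall's inequality amplifies the velocity error exponentially. In the unconditional case, Fukumizu et al. (2025) assume additional regularity of the velocity, and Gao and Jiao (2026) assume a smooth density bounded away from zero. Kunkel and Trabs (2025) let a very large network reproduce the flow of a kernel density estimator. Chakraborty et al. (2026) obtain rates governed by intrinsic dimension.

For conditional sampling, Huang et al. (2026) prove polynomial rates when the velocity is Lipschitz in $x$ uniformly up to the terminal time, which excludes bounded support. They establish optimality for a mixture of two known Gaussian components. Chang et al. (2024) assume only bounded supports and Lipschitz continuity of the velocity in $y$. Their main theorem gives consistency in integrated $\mathcal W_2^2$, through a bound of order $(\log n)^{-1/2}$. They ask what the minimax rate is and whether their method attains it.

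Working under the assumptions of Chang et al., we make three contributions.

Firstly, we identify the minimax rate for integrated $\mathcal W_p^p$ loss, $p\ge1$, as
$$n^{-1/(d_y+2)}+n^{-p/\{d_x+(2\beta-1)_+d_y\}}.\tag{1}$$
For $p=2$ and their leading example $\beta=1$, this is $n^{-1/(d_y+2)}+n^{-2/(d_x+d_y)}$.

Secondly, we show that a conditional Föllmer flow attains (1) up to a logarithmic factor, adaptively, with intrinsic dimensions in place of $d_x$ and $d_y$. We keep the type of network, the quadratic loss and the Euler scheme of Chang et al. Besides the tuning, we change two things: the network sees a rounded condition, and its output is clipped. To our knowledge, this is the first minimax guarantee for a conditional ODE sampler that needs neither density bounds nor smoothness of the conditional laws. For the unmodified estimator, the same tools give a polynomial rate.

Thirdly, we prove the stability bound behind these results. A total variation error $\epsilon$ at noise level $\sigma$ costs only $\sigma^p\epsilon$ in $\mathcal W_p^p$, up to logarithms, for every target supported on the cube.

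Section 2 recalls the flow, and Section 3 describes the sampler. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Notation

Write $d=d_x$, $\ell=\log n$ and $\sigma_t=\sqrt{1-t^2}$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the norm of $L^1(\mathbb R^d)$. The density of $\mathcal N(0,\sigma^2I_d)$ is $\phi_\sigma$, and $W$ is a standard Gaussian vector independent of $(X,Y)$. We let $\mathcal W_p^p(\mu,\nu)$ be the infimum of $\mathbb E|U-V|^p$ over couplings of $\mu$ and $\nu$.

Positive constants $c,C$ may change between occurrences. They depend only on $p$, the dimensions and the constants in the assumptions. Throughout, $n$ exceeds a threshold depending on the same quantities.

### 2.2 Conditional Föllmer Flow

**Assumption 1.** The law $P_Y$ of $Y$ is supported on $[0,B]^{d_y}$.

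**Assumption 2.** For every $y\in[0,B]^{d_y}$, $\mu_y$ is supported on $[0,1]^{d}$.

Let $X$ have law $\nu$ on $[0,1]^d$. For $0\le t<1$, let $\mathbb E_{x,t}$ denote expectation given $tX+\sigma_tW=x$, and set
$$f_t^\nu(x)=\int\phi_{\sigma_t}(x-tu)\,\nu(du),\qquad v_t^\nu(x)=\mathbb E_{x,t}\Big(X-\frac{t}{\sigma_t}W\Big)=\frac{\mathbb E_{x,t}X-tx}{\sigma_t^2}.\tag{2}$$
Differentiation under the integral gives
$$\partial_tf_t^\nu+\nabla\!\cdot(f_t^\nu v_t^\nu)=0,\qquad \nabla\log f_t^\nu=tv_t^\nu-x,\qquad \nabla v_t^\nu=\frac{t}{\sigma_t^4}\mathrm{Cov}_{x,t}(X)-\frac{t}{\sigma_t^2}I_d.\tag{3}$$
Thus $v^\nu$ is Lipschitz in $x$ on compact subintervals of $[0,1)$, and its flow carries $f_s^\nu$ to $f_t^\nu$.

**Definition 1** (Chang et al., 2024). The conditional Föllmer flow solves $dZ_t=v_{\rm F}(Z_t,y,t)\,dt$ with $Z_0\sim\mathcal N(0,I_d)$, where $v_{\rm F}(x,y,t)=v_t^{\mu_y}(x)$.

## 3 Sampling Procedure

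Write the sample as $(X_i,Y_i)$, $1\le i\le2n$. The first half is used for training and the second for validation. Put
$$\tau_j=1-4^{-j},\qquad I_j=[\tau_{j-1},\tau_j),\qquad j_*=\lceil\log_4n\rceil,\qquad T=\tau_{j_*}.$$
Then $1/(4n)\le1-T\le1/n$, and $\sigma_t\ge2^{-j}$ on $I_j$.

For $0\le k\le k_*=\lceil\log_2n\rceil$, partition $[0,B]^{d_y}$ into cubes of side $B2^{-k}$. Let $Q_k(y)$ be the cube containing $y$. For a cube $Q$, let $n_Q$ count the indices $i\le n$ with $Y_i\in Q$, and let $\hat\mu_Q$ be the empirical law of the corresponding $X_i$. If $n_Q=0$, let $\hat\mu_Q$ be the zero measure.

We choose one level $k_j$ for each block $I_j$, using the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001). With $t=\tau_{j+1}$, let $g_k(x,y)=f_t^{\hat\mu_{Q_k(y)}}(x)$ and $\mathcal H=\{\mathrm{sign}(g_k-g_{k'}):k,k'\le k_*\}$. Define
$$\mathcal T(k,h)=\frac1n\sum_{i=n+1}^{2n}\int h(x,Y_i)\{g_k(x,Y_i)-\phi_{\sigma_t}(x-tX_i)\}\,dx,\qquad k_j\in\arg\min_k\max_{h\in\mathcal H}|\mathcal T(k,h)|.\tag{4}$$
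For $t\in I_j$, the rounded condition $q_t(y)$ is the centre of $Q_{k_j}(y)$. A time-dependent degradation of the condition has been used before, to increase sample diversity (Sadat et al., 2024). Here it balances bias and variance separately at each noise level.

**Definition 2** (Chang et al., 2024). The class $\mathrm{FNN}(L,M,J,K,\kappa,\gamma_1,\gamma_2,\gamma_3)$ consists of ReLU networks $v:\mathbb R^d\times[0,B]^{d_y}\times[0,T]\to\mathbb R^d$. They have depth at most $L$, width at most $M$, and at most $J$ nonzero parameters, each bounded by $\kappa$. They satisfy $|v|\le K$, and every coordinate is Lipschitz in $x$, $y$ and $t$ with constants $\gamma_1$, $\gamma_2$ and $\gamma_3$.

Draw independent $t_l\sim\mathcal U(0,T)$ and $W_l\sim\mathcal N(0,I_d)$ for $l\le m$, and let
$$\widehat{\mathcal L}(v)=\frac1{mn}\sum_{i=1}^n\sum_{l=1}^m\Big|X_i-\frac{t_l}{\sigma_{t_l}}W_l-v\big(t_lX_i+\sigma_{t_l}W_l,\,q_{t_l}(Y_i),\,t_l\big)\Big|^2.\tag{5}$$
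For a sufficiently large constant $A=A(d_x,d_y)$, take
$$K=\gamma_1=\gamma_2=\gamma_3=n^4,\qquad L\ge A,\qquad M,J,\kappa,m,N\ge n^A.\tag{6}$$
Let $\hat v$ be any measurably chosen network that minimizes (5) over the class to within $n^{-A}$. For $t\in I_j$, let $\Pi_t$ be the projection onto the centred ball of radius $2^j\ell$, and put
$$a_y(x,t)=\Pi_t\,\hat v(x,q_t(y),t).\tag{7}$$

**Algorithm 1.** Given $y$:

1. Draw $z_0\sim\mathcal N(0,I_d)$.
2. For $i=0,\dots,N-1$, set $z_{i+1}=z_i+N^{-1}T\,a_y(z_i,iT/N)$.
3. Return $z_N$.

We write $\tilde\mu_y$ for the law of the output given the trained model.

## 4 Theoretical Analysis

The next condition is Assumption 3 of Chang et al., written pointwise.

**Assumption 3.** There are $\alpha,\beta\ge0$ and $C_y>0$ such that, for all $x,y,y'$ and $t<1$,
$$|v_{\rm F}(x,y,t)-v_{\rm F}(x,y',t)|_\infty\le C_y(1\vee|x|_\infty)^\alpha(1-t)^{-\beta}|y-y'|.$$

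To describe intrinsic dimension, fix $s_x\in(0,d_x]$, $s_y\in[1,d_y]$ and $C_0$ with the following property. For $0<\rho\le1$, the support of each $\mu_y$ is covered by $C_0\rho^{-s_x}$ balls of radius $\rho$, and the support of $P_Y$ by $C_0\rho^{-s_y}$ such balls. This is no restriction, since $(s_x,s_y)=(d_x,d_y)$ is always allowed. Define
$$b=(2\beta-1)_+,\qquad D=s_x+bs_y,\qquad r_n=n^{-1/(s_y+2)}+n^{-p/D}.\tag{8}$$

The error of Algorithm 1 has three sources.

- **Estimation error.** On $I_j$, the loss replaces $\mu_y$ by $\nu_{j,y}=\hat\mu_{Q_{k_j}(y)}$.
- **Training error.** The network only approximates the velocity field of $\nu_{j,y}$.
- **Sampling error.** The flow propagates these errors, is discretized, and stops at $T<1$.

Propositions 1–3 treat them in turn. Their proofs are in Sections A–C.

**Proposition 1.** Let Assumptions 1–3 hold, and put $e_j=\min\{1,(2^{jD}/n)^{1/(s_y+2)}\}$. For $1\le j\le j_*$,
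$$\mathbb E\int\big\|f^{\nu_{j,y}}_{\tau_{j+1}}-f^{\mu_y}_{\tau_{j+1}}\big\|_1\,P_Y(dy)\le Cj^{1/2}e_j.$$

Set $\eta=n^{-4}$ and $\delta=n^{-2d-9}$. Let each of $\nu_1,\dots,\nu_{j_*}$ be a probability measure on $[0,1]^d$ or the zero measure. We call a field $a(x,t)$ *accurate for* $(\nu_j)$ if it is bounded by $n$, is $2dn^4$-Lipschitz on each $\mathbb R^d\times I_j$, and satisfies
$$|a(x,t)-v_t^{\nu_j}(x)|\le\delta\quad\text{whenever }t\in I_j\text{ and }f_t^{\nu_j}(x)\ge\eta.\tag{9}$$

**Proposition 2.** Let Assumptions 1 and 2 hold, with the tuning (6). With probability at least $1-1/n$, the field $a_y$ is accurate for $(\nu_{j,y})$ for every $y$.

**Proposition 3.** Let $\mu$ be any probability measure on $[0,1]^d$, and put $\epsilon_j=\|f^{\nu_j}_{\tau_{j+1}}-f^\mu_{\tau_{j+1}}\|_1$. Let $a$ be accurate for $(\nu_j)$, with $|a|\le2^j\ell$ on $I_j$. Run Algorithm 1 with the field $a$ and $N\ge n^{2d+14}$. For every $p\ge1$, its output law $\tilde\mu$ satisfies
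$$\mathcal W_p^p(\tilde\mu,\mu)\le C\ell^{p+1}\Big(\sum_{j=1}^{j_*}2^{-jp}\epsilon_j+n^{-1/2}\Big).$$

To combine these results, note that $2^{-jp}e_j\le r_n$ for every $j$. This is clear if $2^j\ge n^{1/D}$. Otherwise it follows because $z\mapsto z^{-p}(z^D/n)^{1/(s_y+2)}$ is monotone on $[1,n^{1/D}]$.

On the event of Proposition 2, apply Proposition 3 for each $y$. Integrating and using Proposition 1 gives the bound $C\ell^{p+1}j_*^{3/2}r_n$. The complementary event contributes at most $C\ell^p/n$, because clipping ensures $|z_N-z_0|\le3\ell$. This proves our main result.

**Theorem 1.** Let Assumptions 1–3 hold, with the tuning (6). For every $p\ge1$,
$$\mathbb E\int\mathcal W_p^p(\tilde\mu_y,\mu_y)\,P_Y(dy)\le C(\log n)^{p+5/2}\Big(n^{-\frac1{s_y+2}}+n^{-\frac{p}{s_x+(2\beta-1)_+s_y}}\Big).$$
The procedure does not depend on $p,\alpha,\beta,C_y,s_x$ or $s_y$.

The next theorem, proved in Section D, shows that the exponents cannot be improved.

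**Theorem 2.** Fix $B,C_y>0$, $\alpha,\beta\ge0$ and $p\ge1$, and take $(s_x,s_y)=(d_x,d_y)$ in (8). Let
$$\mathcal R_n=\inf_{\check\mu}\sup\ \mathbb E\int\mathcal W_p^p(\check\mu_y,\mu_y)\,P_Y(dy).$$
Here the infimum is over all estimators based on $2n$ observations, and the supremum is over all laws satisfying Assumptions 1–3.

(i) $\mathcal R_n\ge cr_n$. This remains true if $Y$ is uniform and every $\mu_y$ has a density bounded by $3$.

(ii) If $\beta\ne1/2$ and $D\ne p(d_y+2)$, then $\mathcal R_n\le Cr_n$.

**Remark 1.** Theorem 1 uses Assumption 3 only through inequality (S.2) below. That inequality holds with $b=1$ whenever $y\mapsto\mu_y$ is Lipschitz in $\mathcal W_1$, since $\|\phi_\sigma(\cdot-z)-\phi_\sigma\|_1\le|z|/\sigma$. The lower-bound families with $b=1$ also have this property. Hence, up to logarithms, $n^{-1/(d_y+2)}+n^{-p/(d_x+d_y)}$ is the minimax rate over $\mathcal W_1$-Lipschitz conditional laws, and Algorithm 1 attains it. For $p=1$ this rate is in Park et al. (2026). For $p>1$ their results do not cover this class.

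The tools also sharpen the original theorem for the original estimator. The proof is in Section E.

**Proposition 4.** Let Assumptions 1–3 hold. Use the estimator and sampler in Theorem 2 of Chang et al., with no rounding or clipping. There is $\varkappa=\varkappa(d_x,d_y,\beta)>0$ such that, for a suitable stopping time with $1-T\asymp n^{-\varkappa}$ and any $N\ge n^{1/(d_x+d_y+5)}$, the integrated $\mathcal W_2^2$ error is at most $Cn^{-\varkappa}$ with probability at least $1-n^{-2}$.

## 5 Discussion

Theorems 1 and 2 determine the minimax rate in the model of Chang et al. and show that a modified conditional Föllmer flow nearly attains it. Several questions remain. The estimator that removes the logarithms in Theorem 2(ii) is not a flow, and we do not know the exact logarithmic factors in the two boundary cases. The network size, the number of noise draws and the number of Euler steps can be polynomial in $n$, but the exponents are large. As in the original analysis, we assume that the empirical loss can be nearly minimized. Finally, we do not claim that the unmodified estimator is optimal.

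---

# Supplementary Material

## A Proof of Proposition 1

Fix $j$, and put $t=\tau_{j+1}$, $\sigma=\sigma_t\asymp2^{-j}$ and $f_y=f_t^{\mu_y}$.

**Step 1: continuity in the condition.** Let $(f,v)$ and $(f',v')$ be the densities and velocities of $\mu_y$ and $\mu_{y'}$. Integration by parts with (3) gives the classical relative de Bruijn identity
$$\frac{d}{ds}\mathrm{KL}(f_s\|f_s')=\int f_s\,(v_s-v_s')\cdot\nabla\log\frac{f_s}{f_s'}=s\int f_s|v_s-v_s'|^2.$$
There are no boundary terms, because $\nabla\log(f_s/f_s')$ is bounded and the tails are Gaussian. We have $f_0=f_0'$, and the moments of $f_s$ are bounded uniformly in $s$. Assumption 3 therefore yields
$$\mathrm{KL}(f_y\|f_{y'})\le C|y-y'|^2\int_0^t(1-s)^{-2\beta}ds\le Cj\,4^{jb}|y-y'|^2.\tag{S.1}$$
The factor $j$ is needed only when $\beta=1/2$. By Pinsker's inequality,
$$\|f_y-f_{y'}\|_1\le Cj^{1/2}2^{jb}|y-y'|.\tag{S.2}$$

**Step 2: a fixed level.** Let $Q$ be a cube of level $k$ with $P_Y(Q)>0$, and let $y\in Q$. Let $\mu_Q$ be the law of $X$ given $Y\in Q$, and put $f_Q=f_t^{\mu_Q}$. By convexity, $\|f_Q-f_y\|_1\le Cj^{1/2}2^{jb-k}$.

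Given $n_Q\ge1$, the responses in $Q$ are i.i.d. from $\mu_Q$. Hence, pointwise in $x$,
$$\mathbb E\big(|f_t^{\hat\mu_Q}-f_Q|\,\big|\,n_Q\big)\le\min\Big\{2f_Q,\Big(\frac{\phi_\sigma(0)f_Q}{n_Q}\Big)^{1/2}\Big\}\le2|f_Q-f_y|+\Big(\frac{\phi_\sigma(0)f_y}{n_Q}\Big)^{1/2}.$$
The last step holds because the minimum is a $2$-Lipschitz function of $f_Q$.

Partition the support of $\mu_y$ into at most $C2^{js_x}$ sets $\Omega_\iota$ of diameter at most $2\sigma$. Then
$$\int\{\phi_\sigma(0)f_y\}^{1/2}\le\sum_\iota\mu_y(\Omega_\iota)^{1/2}\int\Big\{\phi_\sigma(0)\sup_{u\in\Omega_\iota}\phi_\sigma(x-tu)\Big\}^{1/2}dx\le C2^{js_x/2}.$$
An empty cube has error $1$. Moreover $\mathbb E(1+n_Q)^{-1}\le\{nP_Y(Q)\}^{-1}$, and at most $C2^{ks_y}$ cubes have positive mass. Write $\|g\|_*=\iint|g|\,dx\,P_Y(dy)$ and $f(x,y)=f_y(x)$. Summing over cubes with the Cauchy–Schwarz inequality gives
$$\mathbb E\|g_k-f\|_*\le Cj^{1/2}2^{jb-k}+C\big(2^{js_x+ks_y}/n\big)^{1/2}.\tag{S.3}$$

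If $e_j=1$, the proposition is trivial. Otherwise take
$$k=\lceil\log_2(2^{jb}/e_j)\rceil.\tag{S.4}$$
Since $(2^{jb}/e_j)^{s_y}=ne_j^22^{-js_x}\le n$ and $s_y\ge1$, we have $0\le k\le k_*$. For this $k$, the right side of (S.3) is at most $Cj^{1/2}e_j$.

**Step 3: selection.** Given the training sample, $\mathcal T(k,h)$ is an average of independent variables in $[-2,2]$, with mean $\iint h(g_k-f)\,dx\,dP_Y$. Let $\Delta$ be the largest absolute deviation from the mean over the at most $(k_*+1)^3$ pairs $(k,h)$. Hoeffding's inequality gives $\mathbb E\Delta\le C(\ell/n)^{1/2}\le Ce_j$.

With $h=\mathrm{sign}(g_{k_j}-g_k)$, definition (4) implies
$$\|g_{k_j}-g_k\|_*\le|\mathcal T(k_j,h)|+|\mathcal T(k,h)|+2\Delta\le2\max_{h'}|\mathcal T(k,h')|+2\Delta\le2\|g_k-f\|_*+4\Delta.$$
Thus $\|g_{k_j}-f\|_*\le3\|g_k-f\|_*+4\Delta$, and Step 2 completes the proof. $\square$

## B Proof of Proposition 2

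We need two lemmas, which are proved in Section F.

**Lemma 1.** Let $\nu$ be a probability measure on $[0,1]^d$, and let $t\in I_j$ with $j\le j_*$. Write $f=f_t^\nu$, $v=v_t^\nu$ and $S^\nu(x)=1+\mathbb E_{x,t}|W|^2$.

(i) $|v|+|\nabla\log f|\le C2^j(S^\nu)^{1/2}$ and $\|\nabla v\|\le C4^jS^\nu$.

(ii) $S^\nu+|x|^2\le C\ell$ on $\{f\ge\eta\}$, and $\int_{\{f\le3\eta\}}S^\nu f\le C/n$.

(iii) $|v|+|\partial_tv|\le Cn^3(1+|x|)$, $\|\nabla v\|+\|\nabla^2v\|\le Cn^3$, and $|\nabla f|+|\partial_tf|\le Cn^{d/2+1}$.

**Lemma 2.** There is $c_0=c_0(d)$ with the following property. Let $g$ be $2dn^4$-Lipschitz on $\mathbb R^d\times I_j$, and suppose $\int_{I_j}\int|g-v^\nu|^2f^\nu\,dx\,dt\le n^{-c_0}$. Then $|g-v^\nu|\le\delta$ at every point of $\mathbb R^d\times I_j$ where $f^\nu\ge\eta$.

Condition on all $2n$ observations, and let $\bar{\mathcal L}(v)$ be the expectation of (5) over $(t_l,W_l)$. Distinct cubes, even of different levels, have centres $y_Q$ at distance at least $B/(4n)$. We may therefore define $v^\circ(x,y_Q,t)=v_t^{\hat\mu_Q}(x)$ for every cube with $n_Q\ge1$. Since (2) is a conditional expectation,
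$$\bar{\mathcal L}(v)-\bar{\mathcal L}(v^\circ)=\sum_j\sum_{Q\text{ of level }k_j}\frac{n_Q}{nT}\int_{I_j}\int|(v-v^\circ)(x,y_Q,t)|^2f_t^{\hat\mu_Q}(x)\,dx\,dt.\tag{S.5}$$

**Approximation.** For $x\in[-\ell,\ell]^d$, the function $v^\circ$ is bounded by $Cn^3\ell$ and is $Cn^3\ell$-Lipschitz in all its arguments. For $(x,t)$ this is Lemma 1(iii). For the centres it follows from their separation, because by (2) any two of the velocities differ by at most $Cn$. Extend $v^\circ$ coordinatewise to the box $[-\ell,\ell]^d\times[0,B]^{d_y}\times[0,T]$, keeping bounds of the same order.

We use the following fact (Chang et al., 2024, Section F.1). Consider a bounded $\gamma$-Lipschitz function on a box, and its simplicial piecewise linear interpolant of mesh $\rho$. The interpolant obeys the same bound, is $C\gamma$-Lipschitz, and has error at most $C\gamma\rho$. It is a ReLU network of depth $O(d_x+d_y)$. Its width, size and parameters are polynomially bounded in $1/\rho$, the bound on the function, and the side lengths and their inverses.

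Precompose this interpolant with the coordinatewise clipping of $x$ to $[-\ell,\ell]^d$. If $\rho$ is a fixed negative power of $n$ and $A$ is large, the resulting network lies in the class (6). By the Gaussian tail bound, its excess loss (S.5) is at most $Cn^8(\rho^2+e^{-\ell^2/8})$.

**Noise draws.** Write $\widehat{\mathcal L}(v)=m^{-1}\sum_l\Lambda_v(t_l,W_l)$. Uniformly over the class, $0\le\Lambda_v(t,w)\le Cn^8(1+|w|^2)$, and $\Lambda_v$ is $Cn^9$-Lipschitz on each $I_j\times[-\ell,\ell]^d$. Split these boxes into $N_0\le C\ell^{d+2}\rho^{-d-1}$ cells of diameter at most $\rho$. The empirical cell frequencies have expected total absolute error at most $(N_0/m)^{1/2}$. Hence
$$\mathbb E\sup_v|\widehat{\mathcal L}(v)-\bar{\mathcal L}(v)|\le Cn^9\{\rho+(N_0/m)^{1/2}+e^{-\ell^2/8}\}.$$

Take $\rho=n^{-c_0-12}$, and then $A$ large. The expected excess loss of $\hat v$ is then at most $n^{-c_0-2}$. By Markov's inequality, with probability at least $1-1/n$, every double integral in (S.5) with $n_Q\ge1$ is at most $n^{-c_0}$.

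Lemma 2 now gives (9) for $\hat v(x,q_t(y),t)$. For empty cubes, (9) is vacuous. Where $f^{\nu_{j,y}}\ge\eta$, Lemma 1 gives $|v^{\nu_{j,y}}|\le C2^j\ell^{1/2}\le2^j\ell$. So $\Pi_t$ preserves (9), as well as the Lipschitz bound on each block. Finally, $|a_y|\le2^{j_*}\ell\le n$. $\square$

## C Proof of Proposition 3

We compare both the sampler and the target with a reference flow. Its velocity is switched off where the estimated density is small, as for the thresholded scores of Zhang et al. (2024) and Cai and Li (2025).

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\chi^\nu=\chi(f_t^\nu/\eta)$, so that
$$|\nabla\chi^\nu|\le C|\nabla\log f_t^\nu|\,\mathbf 1\{\eta\le f_t^\nu\le2\eta\}.$$
For $t\in I_j$, let $\bar v_t=\chi^{\nu_j}v_t^{\nu_j}$, with $\bar v_t=0$ if $\nu_j=0$. By Lemma 1,
$$|\bar v_t|\le C2^j\ell^{1/2},\qquad\|\nabla\bar v_t\|\le C4^j\ell.\tag{S.6}$$

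Let $\Phi_t$ be the flow of $\bar v$, and put $\bar Z_t=\Phi_t(z_0)$. Let $\tilde Z_t$ be the linearly interpolated Euler path from the same $z_0$. Call block $j$ *regular* if $f_t^{\nu_j}(\bar Z_t)\ge2\eta$ for all $t\in I_j$. Let $O_j$ be the set of values of $\bar Z_{\tau_{j-1}}$ for which block $j$ is not regular. The next lemma is proved in Section F.

**Lemma 3.** (i) If $\nu_j\ne0$, then $\int_{O_j}f^{\nu_j}_{\tau_{j-1}}\le C/n$.

(ii) Let $a$ be accurate for $(\nu_j)$, and let $N\ge n^{2d+14}$. Outside an event of probability at most $1/n$, we have $|\tilde Z_{\tau_j}-\bar Z_{\tau_j}|\le1/n$ whenever blocks $1,\dots,j$ are regular.

Both parts also hold if $T$ is replaced by $\tau_{j_0}$ for some $j_0\le j_*$.

The proof of the proposition has three steps. Step 1 measures how far $f_t^\mu$ is from being transported by $\bar v$. Step 2 corrects the discrepancy by rare, short jumps. Step 3 couples the resulting process with the sampler.

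### C.1 Step 1

Fix $t\in I_j$, and write $\nu=\nu_j$, $f=f_t^\mu$ and $F^\nu=f_t^\nu v_t^\nu$, with $F^0=0$. By (3),
$$\partial_tf+\nabla\!\cdot(f\bar v)=\nabla\!\cdot G,\qquad G=f(\bar v-v^\mu).$$
For a vector field $G$, put $[G]=2^j|G|+|\nabla\!\cdot G|$. We claim that
$$\|[G]\|_1\le C\ell4^j(\epsilon_j+1/n).\tag{S.7}$$
To prove this, decompose
$$G=(f-f^\nu)\bar v+(F^\nu-F^\mu)-(1-\chi^\nu)F^\nu.$$

Put $t'=\tau_{j+1}$, $r=t/t'$ and $\Delta=f_{t'}^\nu-f_{t'}^\mu$. Then $\sigma_r^2\ge t'-t\ge\frac344^{-j}$. The semigroup property of Gaussian kernels and the identity $tF^\nu=xf^\nu+\nabla f^\nu$ give
$$(f^\nu-f)(x)=\int\phi_{\sigma_r}(x-rz)\Delta(z)\,dz,$$
$$(F^\nu-F^\mu)(x)=\frac1{t'}\int\Big\{z-\frac{r(x-rz)}{\sigma_r^2}\Big\}\phi_{\sigma_r}(x-rz)\Delta(z)\,dz.$$

The first identity yields $\|f^\nu-f\|_1\le\epsilon_j$ and $\|\nabla(f^\nu-f)\|_1\le C2^j\epsilon_j$. With (S.6), we obtain $\|[(f-f^\nu)\bar v]\|_1\le C\ell4^j\epsilon_j$. The second identity, split at $|z|=\ell$, yields
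$$\|[F^\nu-F^\mu]\|_1\le C2^j\int(|z|+2^j)|\Delta(z)|\,dz\le C4^j(\ell\epsilon_j+1/n).$$
By Lemma 1, $[(1-\chi^\nu)F^\nu]\le C4^jS^\nu f^\nu\mathbf 1\{f^\nu\le2\eta\}$, whose integral is at most $C4^j/n$. This proves (S.7).

Now split $G=G'+G''$ with $G'=\chi^\mu G$. By Lemma 1(i) and (S.6), both $[G']$ and $[G'']$ are at most $C4^j(\ell+S^\mu)f$. The first vanishes on $\{f\le\eta\}$ and the second on $\{f\ge2\eta\}$. Lemma 1(ii) and (S.7) therefore give
$$[G']\le C\ell4^jf,\qquad\|[G'']\|_1\le C\ell4^j/n,\qquad\|[G']\|_1\le C\ell4^j(\epsilon_j+1/n).\tag{S.8}$$

### C.2 Step 2

Take a smooth partition of unity $(\psi_\iota)$ with bounded overlap, supports of diameter at most $C2^{-j}$, and $|\nabla\psi_\iota|\le C2^j$. Put $g_\iota=\nabla\!\cdot(\psi_\iota G')$. Then
$$\int g_\iota=0,\qquad\sum_\iota g_\iota=\nabla\!\cdot G',\qquad\sum_\iota|g_\iota|\le C[G'].$$
Using positive and negative parts, and omitting zero terms, define a jump kernel and its total rate by
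$$\mathcal K_t(x,dx')=\sum_\iota\frac{g_\iota^-(x)}{f(x)}\,\frac{g_\iota^+(x')\,dx'}{\|g_\iota^+\|_1},\qquad\lambda_t(x)=\sum_\iota\frac{g_\iota^-(x)}{f(x)}.$$
Jumps have length at most $C2^{-j}$. By (S.8),
$$\lambda_t\le C\ell4^j,\qquad\int\lambda_tf\le C\ell4^j(\epsilon_j+1/n).$$
Since $\|g_\iota^-\|_1=\|g_\iota^+\|_1$, the forward operator $\mathcal A_t\pi=\pi\mathcal K_t-\lambda_t\pi$ satisfies $\mathcal A_tf=\nabla\!\cdot G'$.

Let $V_t$ start at $z_0$, follow $\bar v$, and jump according to $\mathcal K_t$. This is a piecewise deterministic Markov process (Davis, 1984). It can be built by thinning a Poisson process of intensity $C\ell4^j$ on $I_j$. Its law $\pi_t$ solves
$$\partial_t\pi+\nabla\!\cdot(\pi\bar v)=\mathcal A_t\pi,\qquad\pi_0=f_0^\mu.$$
The curve $f_t^\mu$ solves the same equation with the additional source $\nabla\!\cdot G''$.

The operators $\mathcal A_t$ are uniformly bounded on $L^1$, so these equations have unique solutions in integral form along $\Phi$. Duhamel's formula gives $f_t^\mu-\pi_t=\int_0^tP_{s,t}(\nabla\!\cdot G_s'')\,ds$, where the Markov evolution $P_{s,t}$ is an $L^1$ contraction. Since $|I_j|=3\cdot4^{-j}$, we obtain
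$$\sup_{t\le T}\|f_t^\mu-\pi_t\|_1\le C\ell^2/n,\qquad \mathbb P(V\text{ jumps in }I_j)\le\int_{I_j}\!\int\lambda_t\pi_t\le C\ell(\epsilon_j+\ell^2/n).\tag{S.9}$$

The number of jumps in a block is dominated by a Poisson variable of mean $C\ell$. Outside an event of probability at most $1/n$, every block therefore contains at most $C\ell$ jumps. In that case, by (S.6),
$$|V_T-V_{\tau_{j-1}}|\le C\ell2^{-j}\quad\text{for all }j.\tag{S.10}$$

### C.3 Step 3

Let $\mathsf j$ be the first block that contains a jump or is not regular. Put $\mathsf j=j_*+1$ if there is none. On $\{\mathsf j\ge j\}$ we have $V_{\tau_{j-1}}=\bar Z_{\tau_{j-1}}$ almost surely. By (S.9), Lemma 3(i) and $\|f^{\nu_j}_{\tau_{j-1}}-f^\mu_{\tau_{j-1}}\|_1\le\epsilon_j$,
$$\mathbb P(\mathsf j=j)\le\mathbb P(V\text{ jumps in }I_j)+\pi_{\tau_{j-1}}(O_j)\le C\ell(\epsilon_j+\ell^2/n),\qquad j\le j_*.$$
If $\nu_j=0$, this bound is trivial because $\epsilon_j=1$.

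The bound on $|a|$ gives $|\tilde Z_T-\tilde Z_{\tau_{j-1}}|\le6\ell2^{-j}$. With Lemma 3(ii) and (S.10), it follows that
$$|\tilde Z_T-V_T|\le C\ell2^{-\mathsf j}$$
outside an event of probability at most $2/n$.

By (S.9), we can also couple $V_T$ with $TX+\sigma_TW$, where $X\sim\mu$, so that they differ with probability at most $C\ell^2/n$. On the exceptional events, use $|\tilde Z_T-X|\le|z_0|+C\ell$ and the Cauchy–Schwarz inequality. Since $\mathbb E|TX+\sigma_TW-X|^p\le Cn^{-p/2}$,
$$\mathbb E|\tilde Z_T-X|^p\le C\ell^p\sum_{j=1}^{j_*+1}2^{-jp}\,\mathbb P(\mathsf j=j)+C\ell^{p+1}n^{-1/2}.$$
The term $j=j_*+1$ is at most $C\ell^pn^{-1/2}$. Inserting the bound on $\mathbb P(\mathsf j=j)$ proves the proposition. $\square$

## D Proof of Theorem 2

### D.1 Proof of Theorem 2(i)

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let the laws be indexed by $\theta\in\{-1,1\}^{N_0}$, with a common $P_Y$. Suppose that changing one sign gives Kullback–Leibler divergence at most $C/n$ per observation. Suppose also that $\int\mathcal W_q^q(\mu_y^\theta,\mu_y^{\theta'})\,dP_Y$ is at least $\epsilon$ times the Hamming distance. Then every estimator has maximal integrated $\mathcal W_q^q$ risk at least $c\epsilon N_0$. The reduction to Hamming loss selects the nearest $\theta$ and uses the triangle inequality.

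Let $Y$ be uniform. Fix a nonzero $\zeta\in C_c^\infty((0,1)^{d_y})$ with $0\le\zeta\le1$, and let $\zeta_Q$ be its copy rescaled to a cube $Q$. On each cube of a partition, our laws have the form
$$\mu_y(du)=\{1+g(y)\Psi(u)\}\bar\mu(du),\qquad|g|\le\tfrac12,\quad|\Psi|\le1,\quad\int\Psi\,d\bar\mu=0,$$
where $g$ is a multiple of $\zeta_Q$. Let $\bar{\mathbb E}$ and $\overline{\rm Cov}$ refer to the posterior given $tX+\sigma_tW=x$ under the prior $\bar\mu$. The posterior mean under $\mu_y$ is
$$\bar{\mathbb E}X+\frac{g\,\overline{\rm Cov}(X,\Psi)}{1+g\,\bar{\mathbb E}\Psi}.$$
Writing $\sigma=\sigma_t$, we deduce from (2) that
$$\|\nabla_yv_{\rm F}\|\le4\sigma^{-2}\,|\nabla g|\,|\overline{\rm Cov}(X,\Psi)|.\tag{S.11}$$

By continuity it suffices to consider $t>0$. Under a uniform prior on a box, the posterior coordinates are independent truncations of $\mathcal N(z_i,s^2)$, where $z=x/t$ and $s=\sigma/t$. Truncating a Gaussian to an interval does not increase its variance. Each coordinate therefore has variance at most $\min(s^2,1)\le2\sigma^2$.

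Below, $c_1>0$ is a sufficiently small constant.

**The term $n^{-1/(d_y+2)}$.** As in Niles-Weed and Berthet (2022), we force mass to cross a gap. Let $\bar\mu$ be uniform on $([0,\frac13]\cup[\frac23,1])\times[0,1]^{d-1}$, and put
$$\Psi(u)=(u_1-\tfrac56)_+-(\tfrac16-u_1)_+.$$
Use cubes $Q$ of side $B\rho$, with $1/\rho$ an integer, and set $g=c_1\rho\,\theta_Q\zeta_Q$.

We claim that $|\overline{\rm Cov}(X,\Psi)|\le C\sigma^2$. Only the first coordinate matters. Within either interval the covariance is at most $2\sigma^2$, since $\Psi$ is $1$-Lipschitz. The covariance between the intervals is at most $w_+w_-|\bar{\mathbb E}_+\Psi-\bar{\mathbb E}_-\Psi|$, where $w_\pm$ are their posterior weights and $\bar{\mathbb E}_\pm$ the expectations within them.

- If $z_1\ge2/3$, the reflection $u\mapsto1-u$ gives $w_-\le e^{-1/(18s^2)}$. The case $z_1\le1/3$ is symmetric.
- If $1/3\le z_1\le2/3$, a shift by $1/6$ towards the gap shows that $\{\Psi\ne0\}$ has probability at most $e^{-1/(72s^2)}$ within either interval.

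Both exponentials are at most $C\min(s^2,1)$, which proves the claim. By (S.11), $\|\nabla_yv_{\rm F}\|\le Cc_1$. So Assumption 3 holds for all $\alpha,\beta\ge0$.

A change of $\theta_Q$ moves mass at least $c\rho\zeta_Q(y)$ across a gap of width $1/3$. Assouad's lemma applies with $q=p$, $\epsilon=c\rho^{d_y+1}$ and $N_0=\rho^{-d_y}$, provided the divergences are small enough. The divergence for one change is at most the $\chi^2$ divergence, which is at most $C\rho^{d_y+2}$. Taking $\rho\asymp n^{-1/(d_y+2)}$ gives $\mathcal R_n\ge cn^{-1/(d_y+2)}$.

**The term $n^{-p/D}$.** Let $\bar\mu$ be uniform on $[0,1]^d$, and put $r=\lfloor b\rfloor+1$. Choose $\varphi\in C_c^\infty((0,1)^d)$ such that $\psi=\partial_1^r\varphi$ is nonzero and bounded by $1$. Tile $[\frac14,\frac34]^d$ by cubes $R$ of dyadic side $\rho$, and let $\psi_R,\varphi_R$ be the rescaled copies. Use cubes $Q$ of side $B/\lceil\rho^{-b}\rceil$. On $Q$, set
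$$g=c_1\zeta_Q,\qquad\Psi=\sum_R\theta_{R,Q}\psi_R.$$
If $b=0$, there is one cube, and we take $\zeta_Q\equiv1$ instead. Assumption 3 is then trivial.

If $b>0$, we claim that
$$|\overline{\rm Cov}(X,\Psi)|\le C\sigma(\rho/\sigma)^b.\tag{S.12}$$
For $\sigma\le\rho$, this follows from $|\Psi|\le1$ and the variance bound.

For $\sigma>\rho$, let $\omega$ be the posterior density of the first coordinate on $[0,1]$, and let $\bar u$ be its mean. It extends to an entire function with $|\omega(u+\mathrm iw)|=\omega(u)e^{w^2/(2s^2)}$. Apply Cauchy's formula on circles of radius $\sigma/4$ centred at $u\in[\frac14,\frac34]$. Their real parts stay in $[0,1]$, so integration over $u$ gives
$$\int_{1/4}^{3/4}|\omega^{(r)}|\le C\sigma^{-r},\qquad\int_{1/4}^{3/4}\big|\{(u-\bar u)\omega\}^{(r)}\big|\le C\sigma^{1-r}.$$
Now $\Psi=\rho^r\partial_1^r\sum_R\theta_{R,Q}\varphi_R$. Integrate by parts $r$ times, using independence and the variance bound for the other coordinates. This yields $|\overline{\rm Cov}(X,\Psi)|\le C\rho^r\sigma^{1-r}$, and (S.12) follows.

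Since $|\nabla g|\le Cc_1\rho^{-b}$ and $b+1=2\beta$, inequalities (S.11) and (S.12) give
$$\|\nabla_yv_{\rm F}\|\le Cc_1\sigma^{-2\beta}\le Cc_1(1-t)^{-\beta}.$$
So Assumption 3 holds.

For $y\in Q$, test against the $C$-Lipschitz function $\rho\sum_R(\theta_{R,Q}-\theta'_{R,Q})\psi_R$. This gives the separation in Assouad's lemma with $q=1$, $\epsilon=c\rho^{D+1}$ and $N_0\asymp\rho^{-D}$. One sign change has divergence at most $C\rho^D$. With $\rho\asymp n^{-1/D}$, the integrated $\mathcal W_1$ risk is at least $c\rho$. Jensen's inequality then gives $\mathcal R_n\ge cn^{-p/D}$. $\square$

For Remark 1, note that the first family is Lipschitz in total variation, and hence in $\mathcal W_1$. In the second family, mass moves only within the cubes $R$. Its $\mathcal W_1$-Lipschitz constant is therefore at most $Cc_1\rho^{1-b}$.

### D.2 Proof of Theorem 2(ii)

Let $H(f,g)=\|\sqrt f-\sqrt g\|_{L^2}$. The next lemma, proved in Section F, is a Gaussian version of the dyadic transport bound used by Fournier and Guillin (2015). See Zighem (2026) for a related multiscale inequality.

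**Lemma 4.** For probability measures $\mu,\nu$ on $[0,1]^d$,
$$\mathcal W_p^p(\mu,\nu)\le C\sum_{j=1}^{j_*}2^{-jp}H(f^\mu_{\tau_j},f^\nu_{\tau_j})+Cn^{-p/2}.$$

For each $j$, take $k$ from (S.4), or $k=0$ if $e_j=1$. Put $t=\tau_j$ and $g_{j,y}=f_t^{\hat\mu_Q}$ with $Q=Q_k(y)$. Partition $[0,1]^d$ into at most $C2^{jd}$ sets $\Omega_\iota$ of diameter at most $\sigma_t$. Bounding $H^2$ by the $\chi^2$ divergence gives, for $n_Q\ge1$,
$$\mathbb E\{H^2(g_{j,y},f_t^{\mu_Q})\mid n_Q\}\le\frac1{n_Q}\int\frac{\int\phi_{\sigma_t}^2(x-tu)\,\mu_Q(du)}{f_t^{\mu_Q}(x)}\,dx\le\frac1{n_Q}\sum_\iota\int\frac{\sup_{u\in\Omega_\iota}\phi_{\sigma_t}^2(x-tu)}{\inf_{u\in\Omega_\iota}\phi_{\sigma_t}(x-tu)}\,dx\le\frac{C2^{jd}}{n_Q}.$$

Since $\beta\ne1/2$, the bound (S.1), the inequality $H^2\le\mathrm{KL}$ and convexity give $H(f_t^{\mu_Q},f_t^{\mu_y})\le C2^{jb-k}$. Summing over cubes as in Section A, we get
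$$\mathbb E\int H(g_{j,y},f_{\tau_j}^{\mu_y})\,dP_Y\le Ce_j.$$

Let $\check\mu_y$ minimize $\nu\mapsto\sum_j2^{-jp}H(f^\nu_{\tau_j},g_{j,y})$ to within $1/n$. The criterion is weakly continuous, so the choice can be made measurably from a countable dense set. Lemma 4 and the triangle inequality bound the risk by $C\sum_j2^{-jp}e_j+Cn^{-1/2}$. If $D\ne p(d_y+2)$, this sum is geometric, with ratio different from one, on either side of $2^j=n^{1/D}$. It is therefore at most $Cr_n$. $\square$

## E Proof of Proposition 4

Put $d'=d_x+d_y+5$. Proposition 2 of Chang et al. states the following. If $1-T\gg n^{-1/(2d_x+\beta d_y+7)}$, then with probability at least $1-n^{-2}$ their estimator satisfies
$$\int_0^T\!\!\iint|\hat v-v_{\rm F}|^2f_t^{\mu_y}\,dx\,P_Y(dy)\,dt=\widetilde{\mathcal O}\big\{(1-T)^{-(4d_x+2\beta d_y+14)/d'}n^{-2/d'}\big\}.$$
Here $\widetilde{\mathcal O}$ hides powers of $\log n$. Their class has $K=\widetilde{\mathcal O}\{(1-T)^{-1}\}$ and $\gamma_1,\gamma_3=\widetilde{\mathcal O}\{(1-T)^{-3}\}$.

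Let $\bar n=\lceil n^{4\varkappa}\rceil$, and take $T=\tau_{j_0}$ with $1-T\asymp\bar n^{-1/4}$. For small $\varkappa$, the displayed error is at most $\bar n^{-c_0-1}$, and $N\ge\bar n^{2d+14}$. We apply Lemmas 2 and 3 with $\bar n$ in place of $n$ and $\nu_j=\mu_y$.

By Markov's inequality and Lemma 2, $\hat v(\cdot,y,\cdot)$ is accurate outside a set of $y$ of probability at most $1/\bar n$. Until the first irregular block, $\bar Z$ is the exact flow $Z$. By Lemma 3, $|\tilde Z_T-Z_T|\le1/\bar n$ outside an event in $(Y,z_0)$ of probability $\epsilon\le C(\log\bar n)/\bar n$.

Since $|\tilde Z_T|\le|z_0|+K$, this event contributes at most $C(K^2\epsilon+\epsilon^{1/2})=\widetilde{\mathcal O}(\bar n^{-1/2})$ to $\mathbb E|\tilde Z_T-Z_T|^2$. Finally, $\mathcal W_2^2(f_T^{\mu_y},\mu_y)\le C(1-T)\le Cn^{-\varkappa}$. $\square$

## F Proofs of Lemmas

### F.1 Proof of Lemma 1

(i) The first bound follows from (2) and $\nabla\log f=-\mathbb E_{x,t}W/\sigma_t$. For the second, use (3). If $t\le1/2$, then $\nabla v$ is bounded by a constant. If $t>1/2$, use $t^2\mathrm{Cov}_{x,t}(X)=\sigma_t^2\mathrm{Cov}_{x,t}(W)$.

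(ii) Bayes' formula gives $\mathbb E_{x,t}e^{|W|^2/2}=\phi_{\sigma_t}(0)/f(x)$. By Jensen's inequality, $S^\nu\le1+2\log\{\phi_{\sigma_t}(0)/f\}$, which is at most $C\ell$ on $\{f\ge\eta\}$. Also $|x|^2\le CS^\nu$, since $x=\mathbb E_{x,t}(tX+\sigma_tW)$.

The Cauchy–Schwarz inequality with weight $(1+|x|)^{d+1}$ gives $\int\sqrt f\le C$. Hence $\int_{\{f\le3\eta\}}f\le C\eta^{1/2}=Cn^{-2}$. Since $\int(S^\nu)^2f\le C$, a second application of that inequality proves the claim.

(iii) The posterior of $X$ is $\nu$ tilted by $\exp\{t\,x\cdot u/\sigma_t^2-t^2|u|^2/(2\sigma_t^2)\}$. Derivatives of its mean in the natural parameters are cumulants of the bounded vector $(X,|X|^2)$. The chain rule and $\sigma_t^{-2}\le4n$ give the bounds on $v$. Differentiating the Gaussian kernel gives $|\nabla f|+|\partial_tf|\le C\sigma_t^{-d-2}$. $\square$

### F.2 Proof of Lemma 2

Suppose that $|g-v^\nu|>\delta$ and $f^\nu\ge\eta$ at some point. Consider the points of $\mathbb R^d\times I_j$ within distance $\rho=n^{-2d-14}$ of it. By Lemma 1(ii) and (iii), they all satisfy $|g-v^\nu|\ge\delta/2$ and $f^\nu\ge\eta/2$. They form a set of volume at least $c\rho^{d+1}$. The integral is thus at least $c\rho^{d+1}\delta^2\eta$. This exceeds $n^{-c_0}$ for $c_0=(2d+14)(d+1)+4d+23$. $\square$

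### F.3 Proof of Lemma 3

(i) Write $f=f^{\nu_j}$ and $v=v^{\nu_j}$. Let $Z_t$ follow $v$ from $Z_{\tau_{j-1}}\sim f_{\tau_{j-1}}$. Then $Z_t\sim f_t$ and
$$\frac d{dt}\log f_t(Z_t)=-\nabla\!\cdot v_t(Z_t).$$
This path also follows $\bar v$ as long as $f_t(Z_t)\ge2\eta$. For the density to fall below $2\eta$, either it starts at or below $3\eta$, or
$$\int_{I_j}\mathbf 1\{f_t(Z_t)\le3\eta\}\,|\nabla\!\cdot v_t(Z_t)|\,dt\ge\log(3/2).$$
By Lemma 1 and Markov's inequality, each event has probability at most $C/n$.

(ii) We bound the expansion of the flow by its Jacobian determinant. By (S.6), $|\Phi_t(z)-z|\le C\ell^{1/2}$. A change of variables gives
$$\mathbb E\det\nabla\Phi_t(z_0)=\int\phi_1(\Phi_t^{-1}(x))\,dx\le C\ell^{d/2}.$$
Outside an event of probability at most $1/n$, we thus have $\det\nabla\Phi_{\tau_j}(z_0)\le n^2$ for all $j$.

Suppose that blocks $1,\dots,j$ are regular, and write $v=v^{\nu_i}$ on $I_i$. Along $\bar Z$ we have $\bar v=v$ and $\nabla\bar v=\nabla v$. By (3), the matrix $\nabla v_t(\bar Z_t)+\sigma_t^{-2}I_d$ is positive semidefinite. Its trace $\omega_t$ is therefore nonnegative and dominates the largest eigenvalue of $\nabla v_t(\bar Z_t)$. Liouville's formula gives
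$$\exp\int_0^{\tau_j}\omega_t\,dt=\det\nabla\Phi_{\tau_j}(z_0)\,\exp\Big(d\int_0^{\tau_j}\sigma_t^{-2}dt\Big)\le n^2(4n)^d.$$

The Euler path satisfies $d\tilde Z_t/dt=a(\tilde Z_t,t)+\xi_t$. On steps inside one block, $|\xi_t|\le Cn^5/N$. On the at most $j_*$ other steps, $|\xi_t|\le2n$. So $\int|\xi_t|\,dt\le Cn^5/N\le C\delta$.

Let $\Delta_t=|\tilde Z_t-\bar Z_t|$. As long as $\Delta_t\le n^{-d-6}$, Lemma 1(iii) gives $f_t^{\nu_i}(\tilde Z_t)\ge\eta$, so (9) applies at $\tilde Z_t$. It also bounds the Taylor remainder of $v_t$ at $\bar Z_t$ by $Cn^3\Delta_t^2\le\Delta_t$. Hence, for almost every such $t$,
$$\frac{d\Delta_t}{dt}\le(\omega_t+1)\Delta_t+\delta+|\xi_t|.$$
Grönwall's inequality yields $\Delta_t\le Cn^{d+2}\delta=Cn^{-d-7}$. The threshold $n^{-d-6}$ is therefore not reached on $[0,\tau_j]$. Nothing in either part changes for a shorter horizon. $\square$

### F.4 Proof of Lemma 4

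Let $X\sim\mu$ and $\xi_{j_*}=TX+\sigma_TW$. Recursively put $\xi_{j-1}=r\xi_j+\sigma_rW^{(j)}$, where $r=\tau_{j-1}/\tau_j$ and the $W^{(j)}$ are independent standard Gaussian vectors. Then $\xi_j$ has density $f_j=f^\mu_{\tau_j}$, and $\mathbb E|X-\xi_j|^{2p}\le C4^{-jp}$. The sequence $(\xi_0,\dots,\xi_{j_*},X)$ is Markov, with transitions
$$P_j(z,x)=f_j(x)\,\phi_{\sigma_r}(z-rx)/f_{j-1}(z).$$

Define the primed objects from $\nu$. Start with $\xi_0=\xi_0'$. Couple the transitions maximally while the chains agree, and independently afterwards. Let $\mathsf j$ be the first index at which they differ.

On $\{\mathsf j=j\}$, the law of $(\xi_{j-1},\xi_j)$ is at most $f_{j-1}(P_j-P_j')_+$. Put $R_j=f_j'/f_j$. Relative to the full law of the pair, this has density
$$\Big(1-\frac{R_j(x)}{R_{j-1}(z)}\Big)_+\le2\big|1-R_j(x)^{1/2}\big|+2\big|1-R_{j-1}(z)^{1/2}\big|.$$
By the data processing inequality, the right side has $L^2$ norm at most $4H(f_j,f_j')$. The Markov property and the Cauchy–Schwarz inequality give
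$$\mathbb E\big(\mathbf 1\{\mathsf j=j\}\,|X-\xi_{j-1}|^p\big)\le C2^{-jp}H(f_j,f_j').$$
The same holds for $X'$, and $\xi_{j-1}=\xi_{j-1}'$ on this event. The event that the chains agree through $j_*$ contributes at most $C2^{-j_*p}$. Summing over $j$ proves the lemma. $\square$
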